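# THE 45° THRESHOLD FOR THE CONVERGENCE DIRECTION OF GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Below the stability threshold, gradient descent (GD) typically lands on a surface of minima at a right angle. When the learning rate is exactly two divided by the sharpness of the limit, it can land obliquely. This work asks which landing angles force a convergence direction to exist, and finds a sharp threshold at 45°. For every analytic loss with a simple top Hessian eigenvalue, a slowly converging trajectory whose angle stays uniformly above 45° has limiting directions along even and odd times, and an exact power-law rate. In every window of angles below 45°, the direction can instead follow any flow without equilibria on any closed manifold, up to an arbitrarily small perturbation. This happens for polynomial least-squares losses, at the unique flattest minimum, from an open set of initializations, and with strictly decreasing loss. The threshold is the light cone of a Lorentzian metric that governs two consecutive steps of GD.

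## 1 INTRODUCTION

Gradient descent on a loss $f$ with learning rate $\eta$ is the iteration

$$x_{k+1}=F(x_k),\qquad F(x)=x-\eta\nabla f(x).\tag{1}$$

When $x_k\to x^*$, the manner of approach is recorded by the secants

$$d_k=\frac{x_k-x^*}{|x_k-x^*|}.\tag{2}$$

Chen et al. (2026) studied these secants near isolated minima. Anonymous (2027) treated a regular surface $M$ of minima, with normal Hessian eigenvalues $0<\lambda_1<\dots<\lambda_m$. If $\eta<2/\lambda_m$ and $\eta\ne2/(\lambda_1+\lambda_m)$, then for almost every nearby initialization, $d_k$ or $(-1)^kd_k$ converges to a normal vector of $M$.

At the critical learning rate $\eta=2/\lambda_m$, GD can still converge. The drift along $M$ and the oscillation across it may then decay at the same speed, so the landing is oblique. This has no counterpart at a nondegenerate isolated minimum, and it raises a question: **at which landing angles must GD still have a convergence direction?** Two results are established.

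- **Steep landing:** Above 45°, the even and odd secants of a slow trajectory converge, for every analytic loss with a simple top eigenvalue. No higher-order nondegeneracy is assumed.
- **Shallow landing:** Below 45°, the secants can reproduce essentially arbitrary dynamics. They can spiral in $\mathbb R^3$ and be chaotic in higher dimensions, on open sets of initializations.

## 2 RELATED WORK

Thom's gradient conjecture states that the secants of a convergent analytic gradient flow have a limit. It was proved by Kurdyka, Mostowski and Parusiński (2000). Choi and Hung (2024) added perturbations and exact rates, and Do, Jentzen and Kuckuck (2026) extended it to all o-minimal structures. These results concern positive definite metrics, for which the potential decreases along trajectories. The metric arising here is indefinite. Our proof of the first theorem adapts the characteristic exponents and control function of Kurdyka et al. to that setting, and uses the valley-line argument of Kurdyka (1998).

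For GD itself, Bégout et al. (2026) also obtain directional alignment below the stability threshold. At the threshold, MacDonald et al. (2025) and MacDonald and Vidal (2026) prove convergence at rate $k^{-1/2}$ under nondegeneracy and invariance assumptions. The former already exhibit comparable tangential and normal displacements. Litman (2026) introduced a functional on consecutive iterates, and Regis and Chewi (2026) model GD by descent–ascent on it. Our reduction starts from the same functional and supplies the relative error bound needed over infinite time.

The second theorem borrows from Tao (2017) the idea of realizing a flow through an adapted one-form and the Nash embedding theorem. Its last step is a shadowing argument of the kind described by Benaïm (1999). Universality in learning dynamics is known for matrix games (Andrade et al., 2021). To our knowledge, the 45° threshold has not been identified before.

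## 3 MOTIVATING TWO-DIMENSIONAL EXAMPLES

Consider $f(x,y)=\frac12(xy-1)^2$, the basic example of Anonymous (2027). The minimum $(1,1)$ has sharpness $2$, so its critical learning rate is $\eta=1$. At this rate,

$$F(1+s,1)=(1,1-s-s^2),\qquad F(1,1+s)=(1-s-s^2,1).$$

Two steps send $s$ to $s-2s^3-s^4$. For small $s\neq0$, the trajectory therefore converges to $(1,1)$ while alternating between a horizontal and a vertical line. Both lines meet the hyperbola $xy=1$ at exactly 45°. Neither $d_k$ nor $(-1)^kd_k$ converges, but $d_{2k}$ and $d_{2k+1}$ do. Convergence of these two subsequences is the appropriate notion of direction at the critical rate.

Every other positive angle also occurs. Take $f(u,v)=v^2+u^2v^2-cv^4$ with $c\ge\frac12$ and $\eta=1$. The minima near the origin form the line $v=0$. On the set $u^2=(2c-1)v^2$ one computes $F(u,v)=(1-2v^2)(u,-v)$. These trajectories land at the angle $\alpha$ with $\cot^2\alpha=2c-1$.

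In two dimensions, nothing changes as $\alpha$ passes 45°. The change appears once the minimum set has dimension two.

## 4 MAIN THEOREMS

Let $f$ be real analytic near a local minimum $0\in\mathbb R^n$. Assume that the largest eigenvalue $\lambda_m>0$ of $\nabla^2f(0)$ is simple, with unit eigenvector $\varphi_m$, and take $\eta=2/\lambda_m$.

For a trajectory $x_k\to0$, the *landing angle* $\alpha_k\in[0^\circ,90^\circ]$ is the angle between $x_k$ and $\ker\nabla^2f(0)$. It is $90^\circ$ if the kernel is trivial. In the regular-surface setting, this kernel is the tangent space $T_0M$.

A trajectory is *slow* if it is not $O(\mu^k)$ for any $\mu<1$. Geometrically convergent trajectories are discussed in Section 7.6.

**Theorem 4.1 (Steep landing).** *Let $x_k\to0$ be a slow trajectory with*

$$\liminf_{k\to\infty}\alpha_k>45^\circ.\tag{3}$$

*Then $\lim d_{2k}$ and $\lim d_{2k+1}$ exist and are mirror images across $\varphi_m^\perp$. Moreover, for some rational $\ell\ge3$, the sequence $k^{1/(\ell-2)}|x_k|$ has a finite positive limit.*

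*If $\ker\nabla^2f(0)$ is the tangent line of a regular curve of minima, the two limiting directions exist without (3).*

By Lemma 7.1, slow trajectories satisfy $\langle d_k,d_{k+1}\rangle=\cos2\alpha_k+o(1)$. Thus (3) says that consecutive secants eventually make a uniformly obtuse angle.

The second theorem concerns losses on $\mathbb R^{n-1}\times\mathbb R$ of the form

$$f(u,v)=v^2+\big(vP(u,v)\big)^2.\tag{4}$$

Here $P$ is a homogeneous polynomial, even in $u$ and in $v$, with $P(0,v)=0$ and with $P(u,0)\ne0$ for $u\ne0$. The minimum set is the hyperplane $M=\{v=0\}$. The only nonzero Hessian eigenvalue on $M$ is $2+2P(u,0)^2$. Hence $0$ is the unique flattest minimum, and its critical learning rate is $\eta=1$.

In any dimension, write $J=\operatorname{diag}(1,\dots,1,-1)$.

**Theorem 4.2 (Shallow landing).** *Let $Y$ be a smooth nowhere-zero vector field on a closed manifold $\Sigma$. Let $0<\beta_1<\beta_2<45^\circ$ and $\varepsilon>0$. Then there exist*

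- *a dimension $n$ and a loss of the form (4),*
- *a vector field $Y'$ on $\Sigma$ with $\|Y'-Y\|_{C^2}<\varepsilon$, and a $C^1$ embedding $\iota:\Sigma\to S^{n-1}$,*
- *an open set $\Omega\subset\mathbb R^n$ and a surjective $C^1$ submersion $\pi:\Omega\to\Sigma$,*

*such that GD with $\eta=1$ has the following properties for every $x_0\in\Omega$.*

1. *One has $x_k\to0$ and $|x_{k+1}|/|x_k|\to1$. For all $k$, $f(x_{k+1})<f(x_k)$ and $\beta_1<\alpha_k<\beta_2$.*
2. *There are times $t_k\uparrow\infty$, with $t_{k+1}-t_k\to0$, such that*

$$\big|J^kd_k-\iota\big(e^{t_kY'}\pi(x_0)\big)\big|\longrightarrow0.\tag{5}$$

*The set $\Omega$ can be placed in any neighborhood of $0$. For the rotation field on the circle, one can take $n=3$.*

The two theorems share one mechanism. At the critical rate, tangential directions have multiplier $+1$ and the sharpest direction has multiplier $-1$. Two GD steps act on these directions as a gradient step for the Lorentzian metric $|du|^2-dv^2$, whose light cone lies at 45°. Inside the cone, the space of directions is hyperbolic space, and the angular motion is a true descent. Outside, it is de Sitter space, whose metric is again indefinite. A single negative direction turns out to be enough to sustain arbitrary motion.

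## 5 FURTHER EXAMPLES

**Corollary 5.1.** *In every window of landing angles below 45°, both of the following occur for losses of the form (4).*

1. *In $\mathbb R^3$, on an open set of initializations, $x_k\to0$ and the limit points of $d_{2k}$ form a closed curve.*
2. *For each $s\ge3$, on an open set of initializations in a suitable dimension, $x_k\to0$ and the even secants follow an Anosov flow on a closed $s$-dimensional manifold. For almost every such initialization, they accumulate at every point of that manifold.*

*Proof.* By (5), the limit set of $d_{2k}$ is the image under $\iota$ of the $\omega$-limit set of $\pi(x_0)$. For the first claim, take the rotation field on the circle.

For the second, take the suspension of a hyperbolic automorphism of $\mathbb T^{s-1}$. By structural stability, $Y'$ generates a transitive $C^2$ Anosov flow when $\varepsilon$ is small. Lebesgue-almost every forward orbit of such a flow is dense (Bowen and Ruelle, 1975). Finally, preimages of null sets under the submersion $\pi$ are null. ∎

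By the last part of Theorem 4.1, $\dim M=2$ is the smallest dimension in which the first claim can hold.

**Simplicity of the top eigenvalue is necessary.** Take $f$ from the first claim and set $f^\dagger=|x|^2-f$. Near $0$ one has $f^\dagger=|u|^2(1+o(1))$, so the minima form the $v$-axis and the top eigenvalue is double. The GD map is $-F$, and $F$ is odd. The trajectories $(-1)^kx_k$ therefore spiral at angles $90^\circ-\alpha_k$, which can be arbitrarily close to $90^\circ$.

**The examples are regular.** Adding $y^2/4$ to (4), with a new variable $y$, gives a loss satisfying every structural hypothesis of Anonymous (2027). The secants are asymptotically unchanged, because $y_k=2^{-k}y_0=o(|x_k|)$. Only the strict inequality $\eta<2/\lambda_m$ fails.

**Update directions do not reveal the phenomenon.** In Theorem 4.2, $x_{k+1}-x_k=(0,-2v_k)+o(|v_k|)$. The cosine between consecutive updates thus tends to $-1$, even when the secants are chaotic.

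## 6 CONCLUSION

At the critical learning rate, 45° separates the landing angles that force a convergence direction from those that permit arbitrary directional dynamics. Two questions are left open.

- The boundary case $\liminf\alpha_k=45^\circ$ is not decided when $\dim M\ge2$.
- The losses in Theorem 4.2 are specially constructed and have high degree. It is not shown that a standard network architecture behaves this way.

## APPENDIX

Section 7 proves Theorem 4.1 and Section 8 proves Theorem 4.2. Section 9 states the standard results that are used. Auxiliary notation is local to each section, and the constants $c,C>0$ may change from line to line.

## 7 PROOF OF THE STEEP-LANDING THEOREM

### 7.1 Reduction to a Lorentzian Gradient Curve

Replace $f$ by $\eta f$, so that $\eta=1$. Choose orthonormal coordinates $x=(z,y)$ with $z=(u,v)$, where $u\in\ker\nabla^2f(0)$ and $v$ is the coordinate along $\varphi_m$. Then

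$$A:=DF(0)=\operatorname{diag}(J,B),\qquad\|B\|<1.$$

**Lemma 7.1.** *For a slow trajectory, write $x_{2j}=(z_j,y_j)$. Then $y_j=O(|z_j|^2)$. There is an analytic function $\Phi(z)=O(|z|^3)$ such that the piecewise linear curve with $z(j)=z_j$ satisfies, for large $t$,*

$$\dot z=-J\nabla\Phi(z)+O\big(|z|\,|\nabla\Phi(z)|\big),\qquad\nabla\Phi(z)\ne0.\tag{6}$$

*At integer times this holds for both one-sided derivatives.*

*Proof.* Put $\Delta(x)=F(F(x))-x=(\Delta_z,\Delta_y)$ and $E=f+f\circ F-\frac12|\nabla f|^2$. Since $DF=I-\nabla^2f$ is symmetric,

$$\nabla E=DF\,(\nabla f+\nabla f\circ F)=-DF\,\Delta.\tag{7}$$

We have $D\Delta(0)=\operatorname{diag}(0,B^2-I)$. The equation $\Delta_y=0$ therefore defines an analytic graph $y=\zeta(z)=O(|z|^2)$. Set $\Phi(z)=E(z,\zeta(z))-E(0)$. By (7),

$$\nabla\Phi(z)=-(J+O(|z|))\,\Delta_z(z,\zeta(z)).\tag{8}$$

Since $\Delta_z=O(|x|^2)$, this gives $\Phi=O(|z|^3)$.

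Let $a_j=|\Delta_z(x_{2j})|$ and $b_j=|\Delta_y(x_{2j})|$. The mean value theorem gives

$$\Delta(x_{2j+2})=(A^2+o(1))\,\Delta(x_{2j}).$$

For large $j$, the inequality $b_j\le a_j$ consequently implies $b_{j+1}\le a_{j+1}$. If $b_j>a_j$ held for all large $j$, then $b_{j+1}\le(\|B\|^2+o(1))b_j$, and the trajectory would converge geometrically. Hence $b_j\le a_j$ eventually.

It follows that $|y_j-\zeta(z_j)|\le Cb_j\le Ca_j\le C|x_{2j}|^2$, so $y_j=O(|z_j|^2)$. Because $D\Delta_z=O(|x|)$,

$$z_{j+1}-z_j=\Delta_z(z_j,\zeta(z_j))+O(|z_j|a_j).$$

Together with (8), this shows that $a_j\asymp|\nabla\Phi(z_j)|$ and

$$z_{j+1}-z_j=-J\nabla\Phi(z_j)+O\big(|z_j|\,|\nabla\Phi(z_j)|\big).$$

If $\nabla\Phi(z_j)=0$, then $a_j=b_j=0$ and the even iterates become constant. This is impossible for a slow trajectory.

Finally, $\nabla^2\Phi=O(|z|)$. On $[j,j+1]$ we therefore have $z(t)=z_j+O(|z_j|^2)$ and $\nabla\Phi(z(t))=\nabla\Phi(z_j)+O(|z_j||\nabla\Phi(z_j)|)$. This proves (6). ∎

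Since $x_{2j+1}=(Jz_j,0)+O(|z_j|^2)$, it suffices to determine the direction and rate of $z(t)$.

### 7.2 Hyperbolic Polar Coordinates

Assume (3). After possibly replacing $v$ by $-v$, the curve eventually lies in a closed cone that is contained, apart from its vertex, in $\{v>|u|\}$. Write $z=r\theta$ with $r=\sqrt{v^2-|u|^2}$. Then $\theta$ stays in a closed ball $\Theta$ of the hyperboloid $\{r=1\}$. The Lorentzian metric is $-dr^2+r^2g_{\mathbb H}$, where the hyperbolic metric $g_{\mathbb H}$ is positive definite.

We work on $\mathcal K=\{r\theta:0<r\le r_0,\ \theta\in\Theta\}$, shrinking $r_0<1$ when needed. Statements about the curve refer to sufficiently late times. Define

$$R=r\partial_r\Phi,\qquad T=|\nabla_\theta\Phi|,\qquad W=|R|+T,$$

where the angular gradient and its norm use $g_{\mathbb H}$. On $\mathcal K$, one has $r\asymp|z|$ and $W\asymp r|\nabla\Phi|$. In the time $ds=r^{-2}dt$, equation (6) becomes

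$$\frac{d\log r}{ds}=R+O(rW),\qquad\frac{d\theta}{ds}=-\nabla_\theta\Phi+O(rW).\tag{9}$$

Definability is understood as in Theorem 9.1. An *arc* is a definable curve $r\mapsto r\theta(r)\in\mathcal K$, defined for small $r>0$. By Puiseux expansion, $r\,d\theta/dr\to0$. Hence along an arc,

$$r\frac{d\Phi}{dr}=R+o(1)\,T.$$

If $\Phi\equiv0$ on the arc, then $R=o(1)T$. Otherwise $\Phi$ is asymptotic to a nonzero multiple of $r^p$ for a rational $p\ge3$, called the *order* of the arc, and

$$R=p\Phi+o(1)(|\Phi|+T).\tag{10}$$

In particular, no arc lies in $\{|\Phi|>W\}$. Curve selection gives $|\Phi|\le W$ near $0$. For each fixed $p$, (9) now yields

$$r^p\frac d{ds}\big(r^{-p}\Phi\big)=(R-p\Phi)R-T^2+O(rW^2).\tag{11}$$

### 7.3 The Order of the Trajectory

Let $L$ be the set of orders of arcs on which $\Phi\neq0$ and $T/|\Phi|$ is bounded. By (10) and curve selection, $p\in L$ exactly when some point $(0,a,p)$, with $a\in\mathbb R$, lies in the closure of

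$$\{(z,\ T/|\Phi|,\ R/\Phi):z\in\mathcal K,\ \Phi\ne0\}.$$

Thus $L$ is a definable subset of $\mathbb Q$, and is therefore finite.

**Lemma 7.2.** *Along the curve, $\Phi$ eventually has a constant sign $\sigma\in\{\pm1\}$, and $\log|\Phi|/\log r$ converges to some $\ell\in L$.*

*Proof.* Call a definable subset of $\mathcal K$ *angular* if it contains no arc of order in $L$. On each of its arcs, either $\Phi\equiv0$ or $T/|\Phi|\to\infty$. By (10) and curve selection, $|\Phi|+|R|=o(1)T$ uniformly on the set as $z\to0$. When the curve lies in an angular set, (11) therefore gives

$$r^p\frac d{ds}\big(r^{-p}\Phi\big)=-(1+o(1))W^2<0.\tag{12}$$

The sets $\{\Phi=0\}$ and $\{\Phi=\pm r^p\}$, for $p\in\mathbb Q\setminus L$, are angular. By (12), each is met at most once at late times. Hence $\Phi$ has an eventual sign, and $\log|\Phi|/\log r$ has a limit $\ell\in[3,\infty]$.

Suppose $\ell\notin L$. The curve then remains in an angular set of the form $\{r^{p_2}\le|\Phi|\le r^{p_1}\}$ or $\{|\Phi|\le r^{p_1}\}$. Taking $p=0$ in (12) gives $\dot\Phi\le-c|\nabla\Phi||\dot z|$. Since $\Phi\to0$, it follows that $\Phi>0$. The Łojasiewicz inequality then gives, for some $\vartheta<1$,

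$$|z(t)|\le\int_t^\infty|\dot z|\le C\,\Phi(z(t))^{1-\vartheta}.$$

However, (12) also gives $\Phi=O(r^p)$ for every $p$. This is a contradiction. ∎

### 7.4 Key Estimates

Choose a rational $\delta>0$ with $L\cap[\ell-\delta,\ell+\delta]=\{\ell\}$. The curve eventually lies in

$$Z=\{z\in\mathcal K:r^{\ell+\delta}\le\sigma\Phi\le r^{\ell-\delta}\}.$$

Put $Q=\sigma\Phi/r^\ell$ on $\mathcal K$, and $S=T/|\Phi|$ on $Z$. On $Z$ one has $|\nabla_\theta Q|=QS$.

**Lemma 7.3.** *There is $\omega\in(0,1)$ such that, on $Z$ near $0$,*

$$|R-\ell\Phi|\le r^\omega W,\qquad|\log Q|\le C\log(2+S).\tag{13}$$

*Proof.* On an arc in $Z$, either the order is $\ell$ or $T/|\Phi|\to\infty$. In both cases, (10) gives $|R-\ell\Phi|/W\to0$. By curve selection, the supremum of this ratio over the points of $Z$ with radius $r$ tends to zero. This supremum is definable, so it is bounded by a positive power of $r$.

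Next let $\mathfrak m(a)=\sup\{Q+Q^{-1}:z\in Z,\ S\le a\}$. Suppose $\mathfrak m(a)=\infty$. Since $Q+Q^{-1}\le2r^{-\delta}$ on $Z$, curve selection gives an arc in $Z$ with $S\le a$ and $Q+Q^{-1}\to\infty$. Its order belongs to $L$, so it equals $\ell$. But then $Q$ has a finite positive limit on the arc, a contradiction.

Thus $\mathfrak m$ is finite, nondecreasing and definable. It grows at most polynomially, which proves the second estimate. ∎

**Lemma 7.4.** *For each $Q_*\in\mathbb R$, there are $\vartheta\in[\frac12,1)$ and $\gamma_0>0$ such that*

$$|Q-Q_*|^\vartheta\le|\nabla_\theta Q|+r^{\gamma_0}\tag{14}$$

*on $\mathcal K$, whenever $r$ and $|Q-Q_*|$ are small.*

*Proof.* For $|a|\le1$, define

$$\chi(r,a)=\min\big(\{1\}\cup\{|\nabla_\theta Q(r,\theta)|:\theta\in\Theta,\ Q(r,\theta)=Q_*+a\}\big).$$

Where $\chi<1$, choose a minimizer $\theta(r,a)$ definably. For each $r$, its domain splits into a uniformly bounded number of points and intervals on which every coordinate is $C^1$ and monotone. Since $\Theta$ is compact, the total length of these pieces is bounded independently of $r$.

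Differentiating $Q(r,\theta(r,a))=Q_*+a$ gives $1\le\chi\,|\partial_a\theta|$. Consequently,

$$\int_{-1}^1\frac{da}{\chi(r,a)}\le C.$$

The limit $\chi_0(a)=\lim_{r\to0}\chi(r,a)$ exists and is definable. By Fatou's lemma, $1/\chi_0$ is integrable. Puiseux expansion on each side of $0$ gives a rational $\vartheta\in[\frac12,1)$ with $\chi_0(a)>|a|^\vartheta$ for small $a\ne0$.

For such $a$, the supremum of those $\bar r\le r_0$ for which $\chi(\cdot,a)\ge|a|^\vartheta$ on $(0,\bar r)$ is positive and definable in $a$. It therefore exceeds $|a|^N$ for some $N$ and all small $a\neq0$.

Now take $a=Q-Q_*$. If $r\le|a|^N$, then $|\nabla_\theta Q|\ge|a|^\vartheta$. Otherwise $|a|^\vartheta\le r^{\vartheta/N}$. This proves (14) with $\gamma_0=\vartheta/N$. ∎

### 7.5 Proof of Theorem 4.1 under (3)

Let a prime denote differentiation in the time $d\tau=|\Phi|\,ds$, and put $G=\sigma\log Q$. The first estimate in (13) implies $W\le C|\Phi|(1+S)$. Equations (9), (11) and (13) then give

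$$G'=-S^2+O(r^\omega)(1+S^2),\qquad(\log r)'=\sigma\ell+O(r^\omega)(1+S),\qquad|\theta'|\le C(S+r).\tag{15}$$

For any fixed $0<\gamma<\omega/2$, the function $V=G-\sigma r^{2\gamma}$ eventually satisfies

$$V'=-S^2-2\gamma\ell r^{2\gamma}+O(r^\omega)(1+S^2)\le-c\,(S+r^\gamma)^2.\tag{16}$$

Suppose $V\to-\infty$. The second estimate in (13) gives $S\ge V^2\ge1$ eventually. Hence

$$|(\log r)'|\le CS\le C|V'|/S\le C|V'|/V^2.$$

The last expression is integrable, which contradicts $r\to0$. Thus $V$ and $G$ tend to a finite limit $G_*$, and $Q\to Q_*\in(0,\infty)$.

Apply Lemma 7.4 to $Q_*$, and decrease $\gamma$ so that $\gamma\le\gamma_0$. By (16), $V-G_*>0$ eventually. Since $2\vartheta\ge1$,

$$(V-G_*)^\vartheta\le C\big(|Q-Q_*|^\vartheta+r^{2\gamma\vartheta}\big)\le C(S+r^\gamma).$$

Combining this with (16) gives $-\big((V-G_*)^{1-\vartheta}\big)'\ge c(S+r^\gamma)$. Therefore

$$\int(S+r^\gamma)\,d\tau<\infty.\tag{17}$$

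By (15) and (17), $\theta$ has finite length and converges. This proves the existence of both limiting directions.

The same equations show that $\log r-\sigma\ell\tau$ converges. Since $r\to0$, necessarily $\sigma=-1$, $\tau\to\infty$, and $r\sim ce^{-\ell\tau}$. Integrating $dt/d\tau=r^{2-\ell}/Q$ gives

$$t\,r^{\ell-2}\longrightarrow\frac1{\ell(\ell-2)Q_*}.$$

As $|z|/r=|\theta|$ converges, the stated rate follows. ∎

### 7.6 Curves of Minima and Geometric Convergence

We now prove the last assertion of Theorem 4.1, where $z\in\mathbb R^2$. The minima are fixed by $F$, so they lie on the graph of $\zeta$. By (8), they project to a curve of critical points of $\Phi$ tangent to the $u$-axis, and $\Phi=0$ on this curve. By (6), $z(t)$ stays on one side of it. Its continuous polar angle is therefore bounded.

Let $\Phi_N$ be the lowest nonzero homogeneous part of $\Phi$. It vanishes on the $u$-axis, and

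$$u\dot v-v\dot u=(u\partial_v+v\partial_u)\Phi_N+O(|z|^{N+1}).$$

The leading polynomial is nonzero. Otherwise $\Phi_N$ would be constant along the branches of the hyperbolas $u^2-v^2=c>0$, and would vanish on an open set. Thus all but finitely many rays are eventually crossed in only one direction. The bounded polar angle must converge. ∎

For completeness, suppose instead that $x_k\to0$ geometrically, that $x_k\neq0$ for all $k$, and that $1/\eta$ is not a Hessian eigenvalue. Then $A$ is invertible, so $\mu=\limsup|x_k|^{1/k}$ lies in $(0,1)$. Choose $\mu'\in(\mu^2,\mu)$ different from the modulus of every eigenvalue of $A$. Each eigencoordinate satisfies $\xi_{k+1}=a\xi_k+O(\mu'^k)$, so it is a constant multiple of $a^k$ up to $O(\mu'^k)$. Hence

$$x_k=\mu^k\big(w_++(-1)^kw_-+o(1)\big),$$

with $w_+$ and $w_-$ orthogonal and not both zero. The even and odd secants again converge.

## 8 PROOF OF THE SHALLOW-LANDING THEOREM

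We first realize $Y$ as an attractor of a Lorentzian gradient field. We then place this field on the space of shallow directions, and finally show that GD follows it.

### 8.1 Embedding the Flow

**Lemma 8.1.** *There are an embedding $\Sigma\subset\mathbb R^{n-1}$ and a smooth function $\psi_0$ on $\Sigma$ such that the restriction $g$ of $\langle J\cdot,\cdot\rangle$ to $T\Sigma$ has the following properties.*

1. *$g(Y,\cdot)=-d\psi_0$.*
2. *No forward orbit of $Y$ stays in the set where $g$ is degenerate.*

*For the rotation field on the circle, one can take $n=3$.*

*Proof.* For the circle, take the embedding $s\mapsto(\cos s,\sin s)$. Then $g=-\cos2s\,ds^2$, and $\psi_0=\frac12\sin2s$ works.

In general, consider the equations $Y^jb=0$, for $1\le j\le\dim\Sigma+1$, on jets of functions $b$. Flow-box coordinates show that they define a submanifold of codimension $\dim\Sigma+1$. By jet transversality, some smooth $b$ avoids it. Then $Yb$ does not vanish identically on any orbit segment. Set

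$$\psi_0=-\int_0^1(1-s)\,(Yb)^2\circ e^{sY}\,ds,\qquad\omega=(Yb)\,db-d\psi_0.$$

Integration by parts gives

$$\omega(Y)=(Yb)^2-Y\psi_0=\int_0^1(Yb)^2\circ e^{sY}\,ds>0.\tag{18}$$

Let $g_0$ be a smooth positive semidefinite form with kernel $\mathbb RY$. Then $g_1=g_0+\omega^2/\omega(Y)$ is a Riemannian metric with $g_1(Y,\cdot)=\omega$. Theorem 9.2 gives an isometric embedding $a:(\Sigma,g_1)\to\mathbb R^{n-2}$. The embedding $(a,b)$ induces $g=g_1-db^2$, which has the first property.

The form $g$ is degenerate exactly where $|db|_{g_1}=1$. There it is positive semidefinite, so $Y\psi_0=-g(Y,Y)\le0$. Suppose a forward orbit stayed in this set. Then $\psi_0$ would be monotone along it, and hence constant on its compact invariant limit set. At a maximum of $b$ on that limit set, both $Y\psi_0$ and $Yb$ would vanish. This contradicts (18). ∎

### 8.2 Making the Flow Attracting

**Lemma 8.2.** *For every $\mu>0$, there is a smooth function $\psi$ on $\mathbb R^{n-1}$ such that $X_0=-J\nabla\psi$ equals $Y$ on $\Sigma$, and its linearized flow on the normal bundle has norm $O(e^{-\mu t})$ for $t\ge0$.*

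*Proof.* Use Euclidean tubular coordinates $p+\nu$, with $p\in\Sigma$ and $\nu\perp T_p\Sigma$. For $K\ge0$, define

$$\psi^K(p+\nu)=\psi_0(p)-\langle JY(p),\nu\rangle+\tfrac K2\langle J\nu,\nu\rangle,$$

and extend by a cutoff. By Lemma 8.1, $\nabla\psi^K=-JY$ on $\Sigma$.

Let $\Pi$ be the Euclidean projection onto the normal space, and put $\Gamma=\Pi J\Pi$. On $\Sigma$ we have $\nabla^2\psi^K=\nabla^2\psi^0+K\Gamma$. If $\xi$ solves the variational equation along an orbit in $\Sigma$, then $\nu=\Pi\xi$ satisfies

$$\dot\nu=(\dot\Pi-\Pi J\nabla^2\psi^0)\,\xi-K\Gamma^2\nu.$$

Since $T\Sigma$ is invariant, the first operator vanishes on tangent vectors. It is also bounded independently of $K$. Thus

$$\frac d{dt}\log|\nu|\le C-K\varsigma^2,\tag{19}$$

where $\varsigma$ is the smallest singular value of the symmetric operator $\Gamma$ on the normal space.

If $\Gamma\nu=0$ for a nonzero normal vector $\nu$, then $J\nu$ is tangent and lies in $\ker g$. Hence $\varsigma>0$ wherever $g$ is nondegenerate. By Lemma 8.1 and compactness, there are $T_0,c>0$ such that $\int\varsigma^2dt\ge c$ over every orbit segment of duration $T_0$. Integrating (19) and taking $K$ large proves the lemma. ∎

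Fix $\psi$ with $\mu$ large enough for Theorem 9.3. This is possible because the tangential growth rate depends only on $Y$. Fix also a closed ball $\mathcal B$ containing $\Sigma$ in its interior.

### 8.3 Construction of the Loss

Consider de Sitter space $\mathbb S=\{|u|^2-v^2=1\}\subset\mathbb R^n$. The metric induced by $|du|^2-dv^2$ is Lorentzian, and $\operatorname{grad}$ denotes its gradient. Choose a point of $\mathbb S$ with $v>0$ and $\arctan(v/|u|)\in(\beta_1,\beta_2)$. This is where $\beta_2<45^\circ$ is used.

Choose a chart $\mathbf c$ centered at this point whose metric matrix $\mathbf G(w)$ satisfies $\mathbf G(0)=J$. For small $\delta>0$, identify $\mathcal B$ with a subset of $\mathbb S$ through $w\mapsto\mathbf c(\delta w)$. On this subset, $v>0$ and all angles lie in $(\beta_1,\beta_2)$. In these coordinates,

$$-\operatorname{grad}(\delta^2\psi)=-\mathbf G(\delta w)^{-1}\nabla\psi(w),$$

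which tends to $X_0$ in $C^4(\mathcal B)$ as $\delta\to0$. Fix a sufficiently small $\delta$.

The vector $u$ is a coordinate on $\mathbb S\cap\{v>0\}$. The $u$-projection of $\mathcal B$, its negative, the unit sphere, and the origin are pairwise disjoint compact sets. There is therefore a smooth even function of $u$ that equals $e^{\delta^2\psi/2}/v$ on $\mathcal B$, equals $1$ on the unit sphere, and vanishes at the origin.

Approximate this function in $C^5$ on a large ball by an even polynomial $P_0$ with $P_0(0)=0$. For a sufficiently good approximation, $P_0$ has no zero on the unit sphere, the function $\phi=v^2P_0(u)^2$ is positive on $\mathcal B$, and

$$X=-\operatorname{grad}\log\phi$$

is as close to $X_0$ in $C^4(\mathcal B)$ as required.

Theorem 9.3 gives an attracting invariant manifold $\Sigma'$ of $X$, with phase map $\pi_0$. We identify $\Sigma'$ with $\Sigma$ through the embedding given by that theorem. Then $Y'=X|_{\Sigma'}$ is $\varepsilon$-close to $Y$ in $C^2$. Define $\iota(\theta)=\theta/|\theta|$ for $\theta\in\Sigma'\subset\mathbb S$.

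Write $P_0=\sum_{j\ge1}P_{0,2j}$ in homogeneous parts. For any integer $q\ge\frac12\deg P_0$, set

$$P(u,v)=\sum_jP_{0,2j}(u)\,(|u|^2-v^2)^{q-j},\qquad\Phi=v^2P^2,\qquad N=4q+2.$$

Then $f=v^2+\Phi$ has the form (4). The polynomial $\Phi$ is homogeneous of degree $N$, and $\Phi|_{\mathbb S}=\phi$. In particular, $N$ can be increased without changing $X$.

Since $f$ is even in $v$, the reflected iterates $z_k=J^kx_k$ satisfy the exact recursion

$$z_{k+1}=z_k-J\nabla\Phi(z_k).\tag{20}$$

### 8.4 Proof of Theorem 4.2

Choose a forward-invariant open neighborhood $U$ of $\Sigma'$, with closure in the interior of $\mathcal B$, on which $\pi_0$ is a submersion. Choose an open neighborhood $U_0$ of $\Sigma'$ with closure in $U$.

Extend $X$ to a compactly supported smooth field in the chart, with flow $\Psi_t$. By Grönwall's inequality, there is $\Lambda\ge1$ such that all first and second derivatives of $(t,p)\mapsto\Psi_t(p)$ are $O(e^{\Lambda|t|})$. Fix $N$ so large that, with $\kappa=N(N-2)$,

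$$\kappa>3\Lambda,\qquad\kappa>\max_{\mathcal B}|X\log\phi|,\qquad N>\max_{\mathcal B}|X\log v|.\tag{21}$$

**One step.** Write $z=r\theta$ with $\theta\in\mathbb S$. For a small $r_*>0$, define $t$ and $h$ by

$$r=r_*e^{-Nt},\qquad h=r^{N-2}=h_*e^{-\kappa t},\qquad h_*=r_*^{N-2}.$$

Constants below may depend on $N$, but not on $h_*$. A superscript $+$ denotes the value after one step. By homogeneity, (20) reads

$$z^+=r\big[(1-Nh\phi)\,\theta+h\phi X\big].$$

Taylor expansion in $h$ gives, in the chart,

$$t^+=t+h\phi(\theta)+h^2a(h,\theta),\qquad\theta^+=\Psi_{t^+-t}\big(\theta+h^2b(h,\theta)\big),\tag{22}$$

where $a$ and $b$ are smooth for small $|h|$ and $\theta\in\overline U$.

Introduce the phase $p=\Psi_{-t}(\theta)$. If $t>0$ and $p\in U$, then $\theta\in U$, and

$$p^+-p=h^2\int_0^1D\Psi_{-t}(\theta+sh^2b)\,b\,ds.$$

Consequently, in the coordinates $(t,p)$,

$$|p^+-p|+|D(p^+-p)|\le Ch^2e^{2\Lambda t},\qquad|\partial_pt^+|\le Che^{\Lambda t}.\tag{23}$$

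For small $h_*$, (21) and (22) also give $t^+-t\asymp h$ and

$$\partial_tt^+=1-h\phi\,(\kappa-X\log\phi)+O(h^2)\in(0,1).\tag{24}$$

**Confinement and shadowing.** Let $\Omega$ be the open set on which $0<t<1$ and $p\in U_0$. It shrinks to the origin as $r_*\to0$. Start in $\Omega$. As long as the phases remain in $U$, comparison of sums with integrals gives

$$\sum_{j<k}h_je^{\Lambda t_j}\le Ce^{\Lambda t_k},\qquad\sum_{j\ge k}h_j^2e^{i\Lambda t_j}\le Ch_*e^{(i\Lambda-\kappa)t_k}\quad(i=2,3).\tag{25}$$

By (23) and (25), the total movement of $p_k$ is at most $Ch_*$. For small $h_*$, induction keeps all $p_k$ in a fixed compact subset of $U$, and $p_k$ converges to some $p_\infty\in U$.

The inequality $t_{k+1}\ge t_k+ch_*e^{-\kappa t_k}$ shows that $t_k\to\infty$ uniformly on $\Omega$. Hence $h_k\to0$ and $t_{k+1}-t_k\to0$. Furthermore,

$$|\theta_k-\Psi_{t_k}(p_\infty)|\le Ce^{\Lambda t_k}|p_k-p_\infty|\le Ch_*e^{(3\Lambda-\kappa)t_k}\longrightarrow0.$$

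Set $\pi=\pi_0\circ p_\infty$. Since $J^kd_k=\theta_k/|\theta_k|$, the defining property of $\pi_0$ gives (5).

**The phase map.** Differentiate with respect to $(t_0,p_0)$. Suppose $|Dp_j|\le2$ for all $j\le k$. Equations (23)–(25) then give

$$|Dt_k|\le Ce^{\Lambda t_k},\qquad|Dp_{k+1}-Dp_k|\le Ch_k^2e^{3\Lambda t_k}.$$

The last terms sum to at most $Ch_*$, so the induction closes for small $h_*$. By (25), $Dp_k$ converges uniformly. Thus $p_\infty$ is $C^1$ and lies within $Ch_*$ of the projection $(t_0,p_0)\mapsto p_0$ in the $C^1$ norm. It is therefore a submersion, and so is $\pi$.

For $p^*\in\Sigma'$, the map $p\mapsto p^*+p-p_\infty(\frac12,p)$ sends the closed ball of radius $Ch_*$ about $p^*$ into itself. Brouwer's theorem shows that $p_\infty$ attains $p^*$. Hence $\pi$ is surjective.

**Convergence and descent.** We have $r_k\to0$, $r_{k+1}/r_k\to1$, $\theta_{k+1}-\theta_k\to0$, and $\theta_k\in\mathcal B$. These give the assertions about $x_k$ and $\alpha_k$.

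Finally, $f=r^2\big(v(\theta)^2+h\phi(\theta)\big)$. By (21) and (22), for small $h_*$,

$$\log f(x_{k+1})-\log f(x_k)=-2h_k\phi(\theta_k)\big(N-(X\log v)(\theta_k)\big)+O(h_k^2)<0.$$

This completes the proof. ∎

## 9 TECHNICAL THEOREMS

A set or function is called *definable* if it is globally subanalytic. This class contains analytic functions restricted to compact balls. It is closed under first-order constructions, including closures, suprema and limits.

**Theorem 9.1 (see van den Dries and Miller, 1996; Kurdyka, 1998).**

1. *Every definable subset of $\mathbb R$ is a finite union of points and intervals.*
2. *Every definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.*
3. *Near $0^+$, a definable function of one variable either vanishes identically or has a convergent Puiseux expansion with a rational leading exponent.*
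4. *In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$ and monotone.*
5. *If $\Phi$ is analytic and $\Phi(0)=0$, then $|\nabla\Phi|\ge c|\Phi|^\vartheta$ near $0$, for some $\vartheta\in(0,1)$.*

**Theorem 9.2 (Nash, 1956).** *Every closed smooth Riemannian manifold has a smooth isometric embedding into a Euclidean space.*

**Theorem 9.3 (Fenichel, 1971, 1977; Hirsch, Pugh and Shub, 1977).** *Let $\Sigma$ be a compact smooth submanifold without boundary, invariant under a smooth vector field $X_0$. Suppose the linearized flow has norm $O(e^{a|t|})$ on $T\Sigma$ for $t\in\mathbb R$, and norm $O(e^{-\mu t})$ on the quotient normal bundle for $t\ge0$, where $\mu>4a>0$.*

*Then every smooth field $X$ sufficiently $C^4$-close to $X_0$ near $\Sigma$ has an asymptotically stable invariant manifold $\Sigma'$. It is the image of a $C^3$ embedding of $\Sigma$ that tends to the inclusion in $C^3$ as $X\to X_0$. Moreover, there is a $C^1$ retraction $\pi_0$ of a neighborhood onto $\Sigma'$ such that, for every $p$ in that neighborhood,*

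$$|e^{tX}p-e^{tX}\pi_0(p)|\longrightarrow0\qquad\text{as }t\to\infty.$$
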